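# A Short Proof of the Convex Hull Theorem for a Single Cut in the Line Restoration Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single facility line restoration problem, the spare capacity in a cut must carry the traffic of any one edge of the cut that fails. A theorem of Magnanti and Wang, stated for general facility and residual capacities by Balakrishnan, Magnanti, Sokol and Wang, describes the convex hull of the integer solutions for one cut. The description consists of the strengthened cutset capacity constraints, the subset-$Q$ inequalities and nonnegativity. We give a short, self-contained proof of the general theorem. It splits a fractional point between the two nearest integer values of the total capacity, and uses no induction, duality or classification of facets. The proof also gives a linear-time separation rule for a fixed cut.

## 1. Motivation

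A telecommunications network survives a cable cut only if the surviving cables have enough spare capacity for the interrupted traffic. Planners buy this capacity in whole units, so they face an integer program. Cutting plane methods for that program draw many of their inequalities from individual cuts of the network, and it is useful to know when a cut has no further inequalities to offer.

Balakrishnan, Magnanti, Sokol and Wang [2] answer this question in their Theorem 6.5. It is the culminating polyhedral result of their paper, and the only one that gives a complete description. They refer to Magnanti and Wang [9] and Wang [11] for its proof.

This paper (i) proves that theorem in full from first principles, (ii) reads a separation rule off the proof, and (iii) uses the same viewpoint to derive the facet conditions of [2] for the cardinality-$k$ and subset-$Q$ inequalities, the latter with a necessary correction. The proof in (i) does not depend on (ii) or (iii).

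Section 2 fixes terminology and reviews earlier work. Section 3 formulates the single-cut model. Section 4 derives the inequalities and states the results, and Section 5 concludes. Appendix A contains the proofs.

## 2. Introduction and literature review

### 2.1. Terminology

Let $G=(N,E)$ be an undirected network. Edge $e$ carries working traffic $d_e\ge 0$ and has residual capacity $\beta_e\geq 0$. We install an integer number $y_e\ge0$ of facilities on it, each of capacity $b>0$. Under *line restoration*, when $e$ fails, $d_e$ units must flow between its ends on the other edges, with at most $by_u+\beta_u$ units on each edge $u$. We put $d_e=0$ if $e$ needs no protection. A subnetwork is *restorable* if the ends of each of its protected edges are joined by another path within it.

For a vector $x$ and an edge set $Q$, we write $x_Q=\sum_{e\in Q}x_e$. For a number $s$, we write $s^+=\max\{s,0\}$.

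### 2.2. Previous contributions

Magnanti and Wang [9] introduce the subset-$Q$ inequalities and prove the convex hull theorem for $b=1$. Wang [11] treats general $b$. Bienstock and Muratore [5] independently study the case of equal requirements. Our account of these proofs follows the working paper [2], whose journal version is [3]. We have not had access to the texts of [9] and [11], so we cannot compare proofs line by line. We know of no other proof of the general theorem.

Magnanti, Mirchandani and Vachani [8] obtain an analogous description for a single arc in network loading. Atamtürk and Rajan [1] separate the inequalities of that description by a threshold rule, which our Corollary 4.2 resembles.

Two of our ingredients are standard. The validity argument in Section 4.1 is mixed-integer rounding (Nemhauser and Wolsey [10]). Writing a point as a combination of points on the two sides of a disjunction is the method of Balas [4]. Bonami [6, Proposition 2] gives a membership test for split disjunctions in which, as here, the fractional part of the point fixes the multipliers. Our contribution is to observe that, for the disjunction on the total capacity of the cut, the decomposition can be written down directly. We use none of these works as a lemma.

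## 3. Mathematical formulation

Fix a cut $K$ with $k$ edges. Its feasible capacity vectors form the set

$$Y=\Big\{y\in\mathbb Z_+^K:\ \sum_{u\in K\setminus\{e\}}(by_u+\beta_u)\ge d_e\ \text{ for all } e\in K\Big\}.$$

Define the integer requirements

$$R_e=\big\lceil (d_e-\beta_{K\setminus\{e\}})/b\big\rceil^+,$$

denoted $\mathrm{Req}(K,e)$ in [2]. Then $Y$ is the set of nonnegative integer solutions of the *strengthened cutset capacity constraints*

$$y_K-y_e\ge R_e\qquad\text{for all } e\in K. \tag{3.1}$$

For $Q\subseteq K$, let $q=|Q|$, $\bar Q=K\setminus Q$, and

$$g_Q(s)=R_Q-(q-1)s .$$

Summing (3.1) over $e\in Q$ gives

$$y_{\bar Q}\ge g_Q(y_K). \tag{3.2}$$

This includes $Q=\emptyset$, for which both sides equal $y_K$.

For an integer $n$, the nonnegative real solutions of (3.1) with total capacity $n$ form the *slice*

$$S_n=\{y\in\mathbb R^K:\ y_K=n,\ \ 0\le y_e\le n-R_e\ \text{ for all } e\in K\}.$$

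## 4. Polyhedral results

### 4.1. Subset-$Q$ inequalities

For $q\ge2$, let $r_Q=R_Q \bmod (q-1)$ and $m_Q=\lceil R_Q/(q-1)\rceil$. The *subset-$Q$ inequality* is

$$r_Q\,y_Q+(r_Q+1)\,y_{\bar Q}\ge r_Q\,m_Q,$$

or equivalently

$$y_{\bar Q}\ge r_Q\,(m_Q-y_K). \tag{4.1}$$

If $q-1$ divides $R_Q$, then (4.1) is either $y_{\bar Q}\ge 0$ or (3.2), according to whether the remainder is taken to be $0$ or $q-1$. It is valid and redundant under both conventions.

Otherwise $R_Q=(q-1)(m_Q-1)+r_Q$ with $0<r_Q<q-1$. Take $y\in Y$. If $y_K\ge m_Q$, the right side of (4.1) is at most zero. If $y_K\le m_Q-1$, then (3.2) gives

$$y_{\bar Q}\ \ge\ r_Q+(q-1)(m_Q-1-y_K)\ \ge\ r_Q\,(m_Q-y_K).$$

Hence (4.1) is valid for $Y$.

### 4.2. Convex hull for a single cut

**Theorem 4.1** (Theorem 6.5 of [2]). *For every cut $K$, the convex hull of $Y$ is the set of real vectors that satisfy*

*(i) the strengthened cutset capacity constraints (3.1);*

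*(ii) the subset-$Q$ inequalities (4.1) for all $Q\subseteq K$ with $|Q|\ge2$, including $Q=K$; and*

*(iii) $y\ge 0$.*

**Proof.** See Appendix A.

The idea is as follows. Each slice is a box cut by one equation, and has integer vertices. A point with $t<y_K<t+1$ must therefore be divided between $S_t$ and $S_{t+1}$. Giving as much as possible of every coordinate to $S_t$ gives that slice at least its share of the total. The same holds for $S_{t+1}$. Some division between these two extremes is then exact.

**Corollary 4.2.** *Let $y$ satisfy (i) and (iii). Put $t=\lfloor y_K\rfloor$ and*

$$Q^*=\{e\in K:\ y_e>(t+1-y_K)(t-R_e)\}.$$

*If $y\notin\operatorname{conv}(Y)$, then $|Q^*|\ge2$ and $y$ violates the subset-$Q^*$ inequality. Thus, for a fixed cut with given requirements, separation over $\operatorname{conv}(Y)$ takes $O(k)$ arithmetic operations, counting rounding as one operation.*

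**Proof.** See Appendix A.

### 4.3. Facets for the whole network

Let $X\subseteq\mathbb Z_+^E$ be the set of capacity vectors that can restore every single edge failure in $G$.

**Theorem 4.3.** *Let $Q\subseteq K$ and $R_Q=(q-1)t+r$, with $t$ and $r$ integers and $0<r<q-1$. The subset-$Q$ inequality defines a facet of $\operatorname{conv}(X)$ if*

*(i) removing $K$ leaves two connected, restorable subnetworks;*

*(ii) $R_e\le t$ for all $e\in Q$; and*

*(iii) either $Q=K$, or $R_K<(k-1)t$ and $R_e<t$ for all $e\in\bar Q$.*

**Proof.** See Appendix A.

For $Q=K$ the inequality is the cardinality-$k$ inequality $y_K\ge\lceil R_K/(k-1)\rceil$, and we recover Theorem 6.2 of [2]. For $Q\ne K$ we obtain Theorem 6.4 of [2], except that the statement there permits $R_e=t$ on $\bar Q$.

**Remark.** The strict inequality on $\bar Q$ is needed. Join two 5-cycles by a matching $K$, with $b=1$, $\beta=0$ and demands $(3,3,1,3,1)$ on $K$. The set $Q=\{1,2,3\}$ has $t=3$ and $r=1$, and it meets all the conditions of Theorem 6.4 as printed in [2]. Its inequality is

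$$y_1+y_2+y_3+2y_4+2y_5\ge4.$$

This is the sum of $y_4\ge0$ and the inequality $y_1+y_2+y_3+y_4+2y_5\ge4$ for the set $\{1,2,3,4\}$, so it does not define a facet. Theorem 4.1 is unaffected.

## 5. Conclusions

For a single cut, the only integrality condition that affects the convex hull is that of the total capacity $y_K$. The subset-$Q$ inequalities are what allow a point to be divided between two consecutive integer totals. This yields the convex hull theorem and a separation rule for a fixed cut. We have not addressed the choice of the cut, or inequalities that involve several cuts.

## A. Proofs

**Proof of Theorem 4.1.**

Sections 3 and 4.1 show that (i)–(iii) are valid for $Y$. Conversely, let $y$ satisfy (i)–(iii). We show that $y\in\operatorname{conv}(Y)$.

*(1) Claim: $S_n\subseteq\operatorname{conv}(Y)$ for every integer $n$.*

A vertex of the polytope $S_n$ has at most one coordinate strictly between its bounds, since two such coordinates could be perturbed in opposite directions. The bounds and the total are integers, so every vertex is integral and belongs to $Y$.

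This settles the case in which $y_K$ is an integer. From now on, let $y_K=t+\lambda$ with $t$ an integer and $0<\lambda<1$, and put $\mu=1-\lambda$. Thus $y_K=\mu t+\lambda(t+1)$.

*(2) Claim: for every $Q\subseteq K$,*

$$y_{\bar Q}\ \ge\ \mu\,g_Q(t)^+ +\lambda\,g_Q(t+1)^+. \tag{A.1}$$

If $g_Q(t)$ and $g_Q(t+1)$ are both nonnegative, this is (3.2), because $g_Q$ is affine. If both are nonpositive, it is $y_{\bar Q}\ge0$. Otherwise $g_Q$ changes sign strictly between $t$ and $t+1$, which forces $q\ge2$ and $t<R_Q/(q-1)<t+1$. Then $m_Q=t+1$, $r_Q=g_Q(t)$ and $g_Q(t+1)<0$, so (A.1) is the subset-$Q$ inequality (4.1).

*(3) Claim: $y\in\mu S_t+\lambda S_{t+1}$.*

Put

$$U_e=\mu\,(t-R_e),\qquad V_e=\lambda\,(t+1-R_e).$$

These numbers are nonnegative, because $R_e$ is an integer and $R_e\le y_K$. By (3.1),

$$y_e\le y_K-R_e=U_e+V_e. \tag{A.2}$$

Call $(u,v)$ a *division* if $u+v=y$, $0\le u\le U$ and $0\le v\le V$. The divisions form a convex set.

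First take $u_e=\min\{y_e,U_e\}$ and $v=y-u$. This is a division by (A.2). For $Q=\{e:y_e>U_e\}$, inequality (A.1) gives

$$u_K=y_{\bar Q}+\mu\,(qt-R_Q)=y_{\bar Q}-\mu\,g_Q(t)+\mu t\ \ge\ \mu t .$$

Next take $v_e=\min\{y_e,V_e\}$ and $u=y-v$, which is also a division. For $Q=\{e:y_e>V_e\}$, the same calculation gives

$$v_K=y_{\bar Q}-\lambda\,g_Q(t+1)+\lambda(t+1)\ \ge\ \lambda(t+1),$$

and therefore $u_K\le\mu t$.

Some convex combination of these two divisions has $u_K=\mu t$, and hence $v_K=\lambda(t+1)$. For this division, $u/\mu\in S_t$ and $v/\lambda\in S_{t+1}$, which proves the claim.

By Claims (1) and (3), $y\in\operatorname{conv}(Y)$. ■

**Proof of Corollary 4.2.**

The preceding proof uses the subset-$Q$ inequalities only in the last case of Claim (2), where $g_Q(t+1)<0$. The second division needs only $y_{\bar Q}\ge\lambda g_Q(t+1)$, which in that case follows from $y\ge0$. The first division uses only the set $Q^*$. So $y\in\operatorname{conv}(Y)$ unless $|Q^*|\ge2$ and the subset-$Q^*$ inequality fails. Checking (i), (iii) and this one inequality takes $O(k)$ operations. ■

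**Proof of Theorem 4.3.**

We use the following fact. If $w\in\mathbb R^p$ is strictly positive and $0<s<\sum_i w_i$, then $\{x:0\le x\le w,\ \sum_i x_i=s\}$ has dimension $p-1$. Indeed, it contains the interior point $sw/\sum_i w_i$ of the box.

Let $F$ be the face of $\operatorname{conv}(Y)$ on which $y_{\bar Q}=r(t+1-y_K)$.

*(1) Claim: $F$ has dimension $k-1$.*

The face $F$ contains $F_1=\{y\in S_{t+1}:y_{\bar Q}=0\}$. On $Q$, the bounds $t+1-R_e$ are positive and sum to $t+q-r>t+1$. So $F_1$ has dimension $q-1$, which proves the claim if $Q=K$.

If $Q\neq K$, consider also

$$F_0=\{y\in S_t:\ y_e=t-R_e\text{ for all }e\in Q\}.$$

Its points have $y_Q=t-r$ and $y_{\bar Q}=r$, so they lie in $F$. On $\bar Q$, the bounds $t-R_e$ are positive and sum to $(k-1)t-R_K+r>r$. So $F_0$ has dimension $k-q-1$.

The directions within $F_1$ and within $F_0$ have disjoint supports and coordinate sum zero. A vector from $F_0$ to $F_1$ has coordinate sum one. Together they span a space of dimension $(q-1)+(k-q-1)+1=k-1$.

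*(2) Claim: the inequality defines a facet of $\operatorname{conv}(X)$.*

The restriction to $K$ of any point of $X$ lies in $Y$, so the inequality is valid for $X$.

Conversely, extend any $y\in Y$ by installing $\lceil\max_e d_e/b\rceil$ facilities on every edge outside $K$. The extension lies in $X$. A failure outside $K$ is rerouted within its own subnetwork. The traffic of a failed edge in $K$ is spread over the other edges of $K$, which can be reached because both subnetworks are connected.

By Claim (1), $F$ contains $k$ affinely independent points of $Y$. Extend them in this way. Starting from one extension, raise each coordinate outside $K$ by one in turn. Altogether we obtain $|E|$ affinely independent points of $X$ at which the inequality is tight. Finally, $X$ is nonempty and closed under raising coordinates, so $\operatorname{conv}(X)$ is full-dimensional and the face is a facet. ■
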